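# FIRM CONSTRAINTS AND THE RANGE OF THE DUALITY GAP FOR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a consistent convex program over a euclidean space, with proper lower semi-continuous data and finitely many constraints $g_i\le 0$. We fix the objective function and the sets $[g_i\le0]$, let the functions $g_i$ vary, and compute the least dual value, without any qualification condition. This replaces the sufficient criterion of Ernst and Volle by a condition which is necessary and sufficient for the duality gap to vanish for every choice of the $g_i$.

When the feasible set meets the relative interior of the domain of the objective, we prove that the dual values fill a closed interval if the $g_i$ may take the value $+\infty$, and form a finite union of intervals if the $g_i$ are real-valued. We also characterize the families of constraint sets which never produce a gap with a real-valued objective.

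*Mathematics Subject Classification.* 49N15, 52A20, 90C25.

*Key words and phrases.* Convex programs, duality gap, recession analysis, inner aperture directions, facial reduction.

## 1. INTRODUCTION

The purpose of this article is to determine how much the objective function and the constraint sets of a convex program can tell about its duality gap.

The Clark–Duffin theorem [10] excludes a gap when the program has no direction of recession. Ernst and Volle [11] added a second case, in which some direction of recession is of inner aperture type. These cases are extreme. In the first, all the constraints take part in a compactness argument. In the second, all of them can be deleted without changing the optimal value.

We show that every program has a largest set of constraints to which the compactness argument applies modulo lines, with the empty set as a default. We call it the *core*. The other constraints can be written in such a way that the dual problem ignores them. The core therefore determines the least dual value, and this yields an exact criterion. We then describe the other values which the dual problem can take.

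### 1.1. Notation and earlier criteria

Let $X$ be a euclidean space with closed unit ball $B$, and let $\Gamma_0(X)$ be the class of proper, convex, lower semi-continuous functions $X\to\mathbb R\cup\{+\infty\}$. For a non-empty closed convex set $C$, we write $\iota_C$, $\sigma_C$, $C^\infty$ and $\operatorname{lin}C=C^\infty\cap(-C^\infty)$ for its indicator function, support function, recession cone and lineality space. For $f\in\Gamma_0(X)$, we write $f^*$ for the conjugate, $f^\infty$ for the recession function, and $f^+=\max(f,0)$. A vector $v\neq0$ is a direction of recession of $C$ if $v\in C^\infty$, and of $f$ if $f^\infty(v)\le0$.

Two standard facts are used throughout [15, Corollary 8.3.3, Theorems 8.6 and 8.7]. First, the recession cone of a non-empty intersection of closed convex sets is the intersection of their recession cones. Second, if $g\in\Gamma_0(X)$ and $C=[g\le0]$ is non-empty, then $C^\infty=[g^\infty\le0]$, so $g$ is non-increasing along $C^\infty$ and constant along $\operatorname{lin}C$.

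Let $I=\{1,\dots,n\}$ and $f,g_i\in\Gamma_0(X)$. The convex program and its dual have the values
$$\inf P(f,g_i)=\inf\{f(x):\ g_i(x)\le0\ \ \forall i\in I\},\qquad \sup D(f,g_i)=\sup_{r_i\ge0}\ \inf_X\Big(f+\sum_{i\in I}r_ig_i\Big).$$
As in [11], we set $0\cdot(+\infty)=+\infty$ and always assume that the feasible set $A=\bigcap_i[g_i\le0]$ is non-empty. The gap is zero when the two values coincide in $[-\infty,+\infty]$. The directions of recession of the program are those common to $f$ and $A$.

A vector $v\ne0$ is an *inner aperture direction* of $C$ if, for every $x\in X$, the point $x+sv$ lies in $C$ for all large $s$. It is an *ia-direction* of $f$ if $\lim_{s\to\infty}f(x+sv)=\inf_Xf$ for every $x$. Our starting point is the following result.

**Theorem of Ernst and Volle** [11, Theorem 3]. *The gap is zero in each of the following cases:*

*a) the program has no direction of recession;*

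*b) one of its directions of recession is an ia-direction of $f$ or an inner aperture direction of $A$.*

**Remark 1.** The closest later work is due to Bonenti and Martínez-Legaz [4]. They characterize the existence of a saddle value of a given bifunction through special directions of recession, and recover results of [11]. Lara [14] treats non-convex bifunctions. Other conditions for a zero gap use the perturbed sub-level sets of the constraints [7], conjugates and approximate subdifferentials [5], or faithful convexity, weak analyticity and separability [16, 17]. All these results concern given functions. The question studied here concerns all the programs with the same constraint sets at once.

### 1.2. The problem and the organization of the paper

Fix $f\in\Gamma_0(X)$ and a family $\mathcal A=(A_i)_{i\in I}$ of closed convex sets with non-empty intersection $A$. A *representation* of $\mathcal A$ is a family $(g_i)$ in $\Gamma_0(X)$ such that $[g_i\le0]=A_i$ for each $i$. All representations have the primal value $\inf_Af$. We study the set of their dual values,
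$$S(f,\mathcal A)=\{\sup D(f,g_i):\ (g_i)\text{ is a representation of }\mathcal A\}.$$
Its greatest element is $\inf_Af$, by weak duality and the choice $g_i=\iota_{A_i}$.

Section 2 computes the least element of $S(f,\mathcal A)$, with no further assumption (Theorem 1). It then determines the whole set (Theorem 2) and treats real-valued representations (Theorem 3), both under the condition
$$A\cap\operatorname{ri}(\operatorname{dom}f)\neq\emptyset. \tag{Q}$$
This condition is automatic when $f$ is real-valued. Section 3 contains the zero gap criterion (Theorem 4) and two applications. Three auxiliary lemmas are proved in the Appendix.

**Remark 2.** Several ideas used below come from earlier work. Charnes, Cooper and Kortanek [8] interpreted gaps in semi-infinite programming as a defect of the representation. Deleting constraints along a direction of recession is a classical device in existence theorems [2, 3], and iterated reductions at infinity are studied in [9]. Lemma 3 adapts the series used by Azagra and Ferrera [1]; what matters here is the choice of the normal vectors. The last two steps in the proof of Theorem 2 are a form of the facial reduction of Borwein and Wolkowicz [6].

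## 2. FIRM SETS OF CONSTRAINTS AND DUAL VALUES

For a non-empty closed convex set $C$, put
$$C^\sharp=\{p\in(\operatorname{lin}C)^\perp:\ \langle p,v\rangle<0\quad\forall v\in C^\infty\setminus\operatorname{lin}C\}.$$
By [15, Theorem 13.1 and Corollary 14.2.1],
$$C^\sharp=\operatorname{ri}\big((C^\infty)^\circ\big)=\operatorname{ri}(\operatorname{dom}\sigma_C). \tag{1}$$
Thus $C^\sharp$ is a non-empty convex cone whose polar is $C^\infty$. If $C'$ is a closed convex set meeting $C$, the polar of $(C\cap C')^\infty$ is the closure of $(C^\infty)^\circ+(C'^\infty)^\circ$. Taking relative interiors [15, Corollary 6.6.2] gives
$$(C\cap C')^\sharp=C^\sharp+C'^\sharp. \tag{2}$$

For a subspace $M$, let $f_M$ be the lower semi-continuous envelope of $x\mapsto\inf_{u\in M}f(x+u)$. This function is convex and constant along $M$. For $J\subset I$, set
$$A_J=\bigcap_{i\in J}A_i,\qquad L_J=\operatorname{lin}A_J,\qquad \pi_J=\inf_{A_J}f,\qquad \mu_J=\inf_{A_J}f_{L_J},$$
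with $A_\emptyset=X$. Both $\pi_J$ and $\mu_J$ are non-decreasing in $J$. Moreover, $\mu_J\le\pi_J$ and $\mu_\emptyset=\pi_\emptyset=\inf_Xf$.

**Definition 1.** A set $J\subset I$ is *firm* if $f$ has an affine minorant $\beta-\langle p,\cdot\rangle$ with $p\in A_J^\sharp$. The *core* $J^*$ is the union of all the firm sets.

In words, the minorant is constant along the lines of $A_J$ and increases strictly along its other directions of recession. Firmness depends only on $f$ and on the cones $A_i^\infty$, $i\in J$.

Averaging two minorants and using (2) shows that the union of two firm sets is firm. Hence $J^*$ is firm as soon as a firm set exists. The empty set is firm exactly when $f$ is bounded below. So, if there is no firm set, then $J^*=\emptyset$ and $\mu_{J^*}=-\infty$.

The core can be found by recession analysis. For $v\in A_J^\infty$, write
$$J[v]=\{i\in J:\ v\in\operatorname{lin}A_i\}.$$

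**Proposition 1.** *Let $J\subset I$ and $h=f_{L_J}$.*

*a) If $h$ takes the value $-\infty$, then no subset of $J$ is firm.*

*b) If $h\in\Gamma_0(X)$ has a direction of recession $v\in A_J^\infty\setminus L_J$, then $J[v]\ne J$, and every firm subset of $J$ lies in $J[v]$.*

*c) In the remaining case, $J$ is firm.*

*Proof of Proposition 1.* Let $K\subset J$ be firm, with minorant $\ell=\beta-\langle p,\cdot\rangle$. Since $\ell$ is continuous and constant along $L_J\subset L_K$, we have $\ell\le h$. This proves a).

In case b), the same inequality gives $-\langle p,v\rangle\le h^\infty(v)\le0$. Since $v\in A_K^\infty$ and $p\in A_K^\sharp$, it follows that $v\in L_K$, that is, $K\subset J[v]$. Also $J[v]\neq J$, because $v\notin L_J$.

For c), assume that $h\in\Gamma_0(X)$ and that $J$ is not firm. Since $h\le f$, the non-empty convex subsets $\operatorname{dom}h^*$ and $-A_J^\sharp$ of $L_J^\perp$ are disjoint. Hence some non-zero $v\in L_J^\perp$ satisfies
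$$\langle q,v\rangle\le-\langle p,v\rangle\qquad\forall q\in\operatorname{dom}h^*,\ \forall p\in A_J^\sharp.$$
As $A_J^\sharp$ is a cone, we get $\langle p,v\rangle\le0$ and $\langle q,v\rangle\le0$ for all such $p$ and $q$. The first inequality gives $v\in A_J^\infty$. The second gives $h^\infty(v)\le0$, since $h^\infty$ is the support function of $\operatorname{dom}h^*$ [15, Theorem 13.3]. So we are in case b). □

This yields an *elimination procedure*: start from $J=I$, and replace $J$ by $J[v]$ as long as case b) occurs. Each step lowers the cardinality of $J$ and raises the dimension of $L_J$, so there are at most $\min(n,\dim X)$ steps. If the procedure stops in case c), the final set is the core. If it stops in case a), there is no firm set.

The next two lemmas are standard in nature and are proved in the Appendix. For a function $G\ge0$, write
$$d(f,G)=\sup_{r>0}\ \inf_X\,(f+rG).$$

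**Lemma 1.** *Every representation satisfies $\sup D(f,g_i)=d\big(f,\sum_ig_i^+\big)$.*

In particular, each $g_i$ may be replaced by $g_i^+$, and deleting constraints cannot raise the dual value.

**Lemma 2.** *Assume* (Q), *and let $J\subset I$. Then $\mu_J=\pi_J$. If $\pi_J>-\infty$, then $h=f_{L_J}$ belongs to $\Gamma_0(X)$, we have $\operatorname{ri}(\operatorname{dom}f)\subset\operatorname{ri}(\operatorname{dom}h)$, and*
$$\inf_X(f+G)=\inf_X(h+G)$$
*for every non-negative $G\in\Gamma_0(X)$ with zero set $A_J$.*

We also use Fenchel's duality theorem in the following form.

(F) *If $u_1,\dots,u_n$ are real-valued convex functions and $\alpha=\inf_X(f+\sum_iu_i)$ is finite, then there are affine functions $\ell_i\le u_i$ such that $f+\sum_i\ell_i\ge\alpha$.*

Indeed, [15, Theorem 16.4] provides vectors $p_i$ with $-\alpha=f^*(-\sum_ip_i)+\sum_iu_i^*(p_i)$, and one takes $\ell_i=\langle p_i,\cdot\rangle-u_i^*(p_i)$.

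### 2.1. The least dual value

We first attach to each set a constraint function which fades away at infinity.

**Lemma 3.** *Every non-empty closed convex set $C$ is the zero set of a non-negative, convex, Lipschitz function $w_C$ of class $\mathcal C^\infty$ such that:*

*i) $\lim_{s\to\infty}w_C(x+sv)=0$ for all $x\in X$ and $v\in C^\infty\setminus\operatorname{lin}C$;*

*ii) the gradient of every affine minorant of $w_C$ lies in $C^\sharp\cup\{0\}$.*

*Proof of Lemma 3.* The supremum defining the conjugate of a convex function may be restricted to the relative interior of its domain [15, Corollary 12.2.2]. Applied to $\sigma_C$, together with (1), this shows that $C$ is defined by the inequalities $\langle p,x\rangle\le\sigma_C(p)$, $p\in C^\sharp$. By the Lindelöf property of $X\setminus C$, a sequence $(p_k)$ in $C^\sharp$ suffices. We may assume that $\|p_k\|\le1$.

Choose a smooth function $\theta:\mathbb R\to\mathbb R$ which vanishes on $(-\infty,0]$, with $\theta''>0$ on $(0,1)$ and $\theta''=0$ elsewhere. It is convex, non-decreasing and positive on $(0,+\infty)$, and each of its derivatives of positive order is bounded. Put
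$$w_C(x)=\sum_{k\ge1}2^{-k}\,\theta\big(\langle p_k,x\rangle-\sigma_C(p_k)\big).$$
For $a\in C$, the $k$-th term is at most $2^{-k}\theta(\|x-a\|)$. So the series converges locally uniformly, and each differentiated series converges uniformly. The sum is smooth, convex, Lipschitz and non-negative, with zero set $C$.

If $v\in C^\infty\setminus\operatorname{lin}C$, then $\langle p_k,v\rangle<0$ for all $k$. Each term therefore decreases to zero along $x+\mathbb R_+v$, and i) follows by dominated convergence.

Let $\ell\le w_C$ be affine, with gradient $p$. Since $\ell\le0$ on $C$, we have $\langle p,\cdot\rangle\le0$ on $C^\infty$. If $p\notin C^\sharp$, then $\langle p,v\rangle=0$ for some $v\in C^\infty\setminus\operatorname{lin}C$. For every $x$ we then have $\ell(x)=\ell(x+sv)\le w_C(x+sv)\to0$. Thus $\ell\le0$ on $X$, and $p=0$. □

Write $w_i=w_{A_i}$. Let $J\subset I$ and $v\in A_J^\infty$, and let $u:X\to\mathbb R\cup\{+\infty\}$ be non-increasing along $v$. Evaluating at $x+sv$ and letting $s\to\infty$, property i) gives
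$$\inf_X\Big(u+r\sum_{i\in J\setminus J[v]}w_i\Big)=\inf_Xu\qquad\forall r>0. \tag{3}$$

**Lemma 4.** *For each $i\in I$, let $\ell_i$ be an affine function which is non-positive on $A_i$ and has gradient $p_i\in A_i^\sharp\cup\{0\}$. If $f+\sum_i\ell_i\ge\alpha$ for some $\alpha\in\mathbb R$, then $\mu_{J^*}\ge\alpha$.*

*Proof of Lemma 4.* Let $J=\{i:p_i\ne0\}$. By (2), $\sum_ip_i\in A_J^\sharp$. Hence the minorant $\ell=\alpha-\sum_i\ell_i$ shows that $J$ is firm, and $\ell\le f_{L_J}$. Every $\ell_i$ is non-positive on $A_J$, since for $i\notin J$ it is a non-positive constant. Thus $\ell\ge\alpha$ on $A_J$, and $\alpha\le\mu_J\le\mu_{J^*}$. □

**Theorem 1.** *For every $f\in\Gamma_0(X)$,*
$$\min S(f,\mathcal A)=\sup D(f,w_i)=\mu_{J^*}.$$
*Under* (Q), *this number equals $\pi_{J^*}$.*

Thus a single smooth representation is the worst one for all objective functions simultaneously.

*Proof of Theorem 1.* Let $r>0$ and $\alpha=\inf_X(f+r\sum_iw_i)$, so that $\alpha<+\infty$. If $\alpha$ is finite, (F) provides affine functions $\ell_i\le rw_i$ with $f+\sum_i\ell_i\ge\alpha$. Lemmas 3 and 4 give $\alpha\le\mu_{J^*}$. By Lemma 1, $\sup D(f,w_i)\le\mu_{J^*}$.

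It remains to show that every representation $(g_i)$ has dual value at least $\mu_{J^*}$. We use the compactness argument behind the Clark–Duffin theorem, modulo lines. There is nothing to prove if no firm set exists. So let $J=J^*$ be firm, with minorant $\beta-\langle p,\cdot\rangle$, and put
$$L=L_J,\qquad h=f_L,\qquad G=\sum_{i\in J}g_i^+.$$
Both $h$ and $G$ are constant along $L$. Moreover, $h\ge\beta-\langle p,\cdot\rangle$ and $\sup D(f,g_i)\ge d(h,G)$.

The function $G^\infty$ is lower semi-continuous and non-negative, with zero set $A_J^\infty$. Hence the sets
$$\{v\in L^\perp:\ \|v\|=1,\ \ rG^\infty(v)>\langle p,v\rangle\},\qquad r>0,$$
are open in the unit sphere of $L^\perp$ and increase with $r$. They cover this sphere because $p\in A_J^\sharp$. By compactness, one of them, with index $r_0$, is the whole sphere. The restriction of $r_0G-\langle p,\cdot\rangle$ to $L^\perp$ then has no direction of recession, so its sub-level sets are bounded.

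Take a real number $t>d(h,G)$. The sets $L^\perp\cap[h+rG\le t]$, $r\ge r_0$, are non-empty and compact, and they decrease with $r$. A common point $x$ satisfies $G(x)=0$ and $h(x)\le t$. Hence $\mu_J\le t$, and therefore $\mu_J\le d(h,G)$.

The last assertion follows from Lemma 2. □

### 2.2. The set of all dual values

To produce intermediate values, we need to extend constraints from a subspace. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $C$ be a closed convex set containing $0$, let $V$ be a subspace, and let $g\in\Gamma_0(V)$ be non-negative with zero set $C\cap V$. Then $g$ has a non-negative extension $\hat g\in\Gamma_0(X)$ with zero set $C$.*

**Theorem 2.** *Under* (Q),
$$S(f,\mathcal A)=\{t\in[-\infty,+\infty]:\ \pi_{J^*}\le t\le\pi_I\}.$$

*Proof of Theorem 2.* The least and greatest elements of $S=S(f,\mathcal A)$ are already known. We prove by induction on $\dim X+n$ that $S$ contains every real number $t$ with
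$$\min S<t<\pi_I.$$
No such $t$ exists if $n=0$ or $X=\{0\}$. Fix such a $t$; then $\pi_I$ is finite. After a translation, $0\in A\cap\operatorname{ri}(\operatorname{dom}f)$. For a subspace $V$, let $\mathcal A\cap V$ denote the family $(A_i\cap V)$ in the space $V$.

• *Step 1: two reductions.* Let $V$ be the span of $\operatorname{dom}f$. Restricting representations to $V$, and extending them by Lemma 5, shows that $S=S(f|_V,\mathcal A\cap V)$. If $V\ne X$, the induction hypothesis applies. We may thus assume that $0\in\operatorname{int}(\operatorname{dom}f)$.

By Lemmas 1 and 2, replacing $f$ by $f_{L_I}$ preserves both this property and the set $S$. So we may also assume that $f=f_{L_I}$.

Since $\min S<\pi_I$, Theorem 1 shows that $I$ is not firm. By Proposition 1, $f$ has a direction of recession $v\in A^\infty\setminus L_I$. Put $K=I[v]$, a proper subset of $I$.

• *Step 2: the case $t\le\pi_K$.* Let $S_K$ be the set of dual values of the subfamily $(A_i)_{i\in K}$. Complete any representation of this subfamily by setting $g_i=w_i$ for $i\notin K$. By (3), applied to $u=f+r\sum_{i\in K}g_i^+$, the dual value does not change. Hence $S_K\subset S$.

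Deleting constraints cannot raise a dual value, so $\min S_K\le\min S$. By induction, $S_K$ is an interval with greatest element $\pi_K$. Thus $t\in S$ if $t\le\pi_K$. From now on, we assume that $t>\pi_K$.

• *Step 3: a one-parameter family.* For $\tau>0$, consider the representation
$$g_i=\iota_{A_i}\quad(i\in K),\qquad g_i=w_i+\iota_{A_i+\tau B}\quad(i\notin K).$$
All these indicator functions are non-increasing along $v$. By (3), the dual value is
$$\varphi(\tau)=\inf\{f(x):\ x\in A_K,\ \operatorname{dist}(x,A_i)\le\tau\ \ \forall i\notin K\}.$$
The function $\varphi$ is convex, is bounded above by $\pi_I$, and tends to $\pi_K<t$ as $\tau\to\infty$.

Suppose that $\varphi(\tau_0)\ge t$ for some $\tau_0>0$. Then $\varphi$ is finite at one point of $(0,+\infty)$, hence finite and continuous on this interval. It takes the value $t$, and so $t\in S$.

In the remaining case, there is a sequence $(x_k)$ such that
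$$f(x_k)<t,\qquad\operatorname{dist}(x_k,A_i)\le1/k\quad\forall i\in I. \tag{4}$$

• *Step 4: a proper subspace.* We first show that $\operatorname{int}A=\emptyset$. Otherwise, since $0\in A\cap\operatorname{int}(\operatorname{dom}f)$, there are $a\in\operatorname{dom}f$ and $\rho>0$ with $a+\rho B\subset A$. Given $i$, write $x_k=y+b/k$ with $y\in A_i$ and $b\in B$. Then
$$\frac{\rho x_k+a/k}{\rho+1/k}=\frac{\rho y+(a+\rho b)/k}{\rho+1/k}\in A_i.$$
The left-hand side does not depend on $i$, so it is feasible. Using the convexity of $f$ and letting $k\to\infty$, we obtain $\pi_I\le t$, a contradiction.

We now construct closed convex sets $P_i\supset A_i$ whose intersection is a subspace $V\ne X$ satisfying
$$\operatorname{dist}(x_k,V)\to0. \tag{5}$$
If some $A_j$ has empty interior, let $V$ be a hyperplane containing it. Take $P_j=V$, and $P_i=X$ for $i\neq j$.

Otherwise, $\prod_i\operatorname{int}A_i$ is a non-empty open convex set which misses the diagonal of $X^n$. Separation gives vectors $p_i$, not all zero, such that $\sum_ip_i=0$ and $\sum_i\langle p_i,a_i\rangle\le0$ whenever $a_i\in A_i$. Since every $A_i$ contains $0$, we have $A_i\subset P_i:=[\langle p_i,\cdot\rangle\le0]$. The intersection of the $P_i$ is the subspace $V=\{p_1,\dots,p_n\}^\perp$. By (4), $\limsup_k\langle p_i,x_k\rangle\le0$ for each $i$. These $n$ sequences have sum zero, so each tends to zero. This proves (5).

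• *Step 5: descent to $V$.* Let $y_k$ be the projection of $x_k$ onto $V$. By (5), we can choose $\lambda_k\in(0,1)$ with $\lambda_k\to0$ and $\|y_k-x_k\|/\lambda_k\to0$. Put
$$z_k=(1-\lambda_k)y_k=(1-\lambda_k)x_k+\lambda_ke_k,\qquad e_k=\frac{1-\lambda_k}{\lambda_k}(y_k-x_k).$$
Since $e_k\to0$ and $f$ is continuous at $0$, convexity gives $\limsup_kf(z_k)\le t$. Since $0\in A_i$, we also have $\operatorname{dist}(z_k,A_i)\le\operatorname{dist}(y_k,A_i)\to0$.

Consequently, the restrictions to $V$ of the functions $\operatorname{dist}(\cdot,A_i)$ form a representation of $\mathcal A\cap V$ whose dual value is at most $t$. The primal value in $V$ is still $\pi_I>t$, because $A\subset V$. Condition (Q) holds in $V$. By induction, some non-negative representation $(g_i)$ of $\mathcal A\cap V$ has dual value $t$.

Extend each $g_i$ by Lemma 5. The functions $\hat g_i+\iota_{P_i}$ represent $\mathcal A$. Their sum equals $\sum_ig_i$ on $V$ and $+\infty$ outside $V$. By Lemma 1, their dual value is $t$. □

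Condition (Q) cannot be weakened to $A\cap\operatorname{dom}f\ne\emptyset$. This is shown by a classical function, a variant of which is used in [11].

**Example 1.** On $\mathbb R^2$, let $f(x)=-\sqrt{x_1x_2}$ for $x\in\mathbb R_+^2$ and $f(x)=+\infty$ elsewhere. Take the single set $A_1=[x_2\le0]$. Any representing function $g$ depends on $x_2$ only. If $g$ is finite for some $x_2>0$, the dual value is $-\infty$. Otherwise $g^+=\iota_{A_1}$, and the dual value is $0$. Hence $S(f,\mathcal A)=\{-\infty,0\}$.

### 2.3. Real-valued constraints

Let $S_{\mathbb R}(f,\mathcal A)$ be the set of dual values of the representations by real-valued functions.

**Theorem 3.** *Under* (Q), *the set $S_{\mathbb R}(f,\mathcal A)$ is a union of at most $2^n$ intervals of $[-\infty,+\infty)$, possibly reduced to points. The lower endpoint of each is one of the numbers $\pi_J$, $J\subset I$.*

*Proof of Theorem 3.* Write $S_{\mathbb R}=S_{\mathbb R}(f,\mathcal A)$. For each $J$, the set
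$$T_J=\{t\in S_{\mathbb R}:\ t\ge\pi_J,\ \ (\pi_J,t)\subset S_{\mathbb R}\}$$
is empty or is an interval with lower endpoint $\pi_J$. We show that these sets cover $S_{\mathbb R}$.

Let $(g_i)$ be a real-valued representation, $G=\sum_ig_i^+$ and $t=d(f,G)$. If $t=-\infty$, then $\pi_\emptyset=-\infty$ and $t\in T_\emptyset$. Otherwise $t$ is finite. The numbers $\alpha_r=\inf_X(f+rG)$ are then finite for all integers $r$ from some $r_0\ge1$ on, and they increase to $t$. By (F), there are affine functions $\ell_{i,r}$ such that
$$\ell_{i,r}\le rg_i^+,\qquad f+\sum_i\ell_{i,r}\ge\alpha_r.$$

For $\tau>0$, the set $H_{i,r}(\tau)=[\ell_{i,r}\le\tau]$ contains $A_i$, and is a half-space or $X$. For $N\ge r_0$, enlarge $\mathcal A$ by the sets $H_{i,r}(\tau)$ with $i\in I$ and $r_0\le r\le N$. The intersection of the enlarged family is still $A$. Let $\varphi_N(\tau)$ be its least dual value.

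By Theorem 1 and Lemma 1, $\varphi_N(\tau)$ is the dual value of the representation of $\mathcal A$ by the functions $w_i+\sum_rw_{H_{i,r}(\tau)}$. Hence $\varphi_N(\tau)\in S_{\mathbb R}$. Moreover,
$$\alpha_N-n\tau\le\varphi_N(\tau)\le t. \tag{6}$$
For the first inequality, apply Lemma 4 with $\ell_{i,N}-\tau$ for the sets $H_{i,N}(\tau)$, and with $0$ for the other sets. For the second, represent the enlarged family by the functions $g_i$ and $\ell_{i,r}-\tau$. The sum of their positive parts lies between $G$ and a constant multiple of $G$, so their dual value is $t$.

The core of the enlarged family does not depend on $\tau$, since the recession cones do not. It also increases with $N$. For all large $N$, its intersection with $I$ is therefore a fixed set $J$. For such $N$, Theorem 1 gives
$$\varphi_N(\tau)=\inf\{f(x):\ x\in A_J,\ \ \ell_{i,r}(x)\le\tau\text{ for all }(i,r)\text{ in the core}\}.$$
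This function of $\tau$ is convex, and finite by (6), hence continuous on $(0,+\infty)$. It tends to $\pi_J$ as $\tau\to\infty$. By (6), $\pi_J\le t$, and $\varphi_N$ takes every value in $(\pi_J,\alpha_N)$. Letting $N\to\infty$ shows that $t\in T_J$. □

More than one interval may be needed, even for a linear objective.

**Example 2.** On $\mathbb R^4$, with canonical basis $(e_j)$, take $f(x)=x_1$ and
$$A_1=\{x_1^2\le x_2x_3,\ x_2\ge0,\ x_3\ge0\},\qquad A_2=\{x_2\le0\},\qquad A_3=\{x_3\le1,\ x_4\ge0\}.$$
The primal value is $0$. The elimination procedure deletes $A_3$ along $e_4$, then $A_1$ along $e_3$, and stops in case a). Hence $S(f,\mathcal A)=[-\infty,0]$. We claim that $S_{\mathbb R}(f,\mathcal A)=\{-\infty,0\}$. The value $-\infty$ is given by $(w_i)$.

Suppose that $g_3^+\ge ax_3-c$ for some $a>0$ and $c\in\mathbb R$. By Lemma 1, adding the constraint $ax_3-c\le0$ does not change the dual value. Together with $A_1$ and $A_2$, this constraint defines the set $\{(0,0)\}\times[0,c/a]\times\mathbb R$. These three constraints form a firm set with value $0$, so the dual value is $0$ by Theorem 1. This applies to $g_i=\operatorname{dist}(\cdot,A_i)$.

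Now take any real-valued representation with finite dual value. By (F), for some $r>0$ there are affine minorants of the functions $rg_i^+$ whose gradients satisfy $p_1+p_2+p_3=-e_1$. Since $\langle p_i,\cdot\rangle$ is bounded above on $A_i$, necessarily $p_2=be_2$, $p_3=ae_3$ and $p_1=(-1,-b,-a,0)$ for some $a,b$. Testing $p_1$ on the points $(-s,1,s^2,0)\in A_1$ gives $a>0$. By the preceding paragraph, the dual value is $0$.

## 3. AN EXACT ZERO DUALITY GAP CRITERION AND ITS CONSEQUENCES

**Theorem 4.** *Let $f\in\Gamma_0(X)$, and let $\mathcal A$ be a finite family of closed convex sets with non-empty intersection $A$. The following statements are equivalent:*

*i) the gap is zero for every representation of $\mathcal A$;*

*ii) the gap is zero for the smooth representation $(w_i)$;*

*iii) $\inf_Af=\mu_{J^*}$;*

*iv) $\inf_Af=-\infty$, or $\inf_Af=\mu_J$ for some firm set $J$.*

*Under* (Q), *they hold if and only if deleting the constraints outside the core leaves the optimal value unchanged. If* (Q) *holds and they fail, then the gaps of the representations of $\mathcal A$ are exactly the elements of $[0,\pi_I-\pi_{J^*}]\subset[0,+\infty]$.*

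*Proof of Theorem 4.* Theorem 1 and weak duality give the equivalence of i), ii) and iii). Every firm set $J$ satisfies $\mu_J\le\mu_{J^*}\le\inf_Af$, and either $J^*$ is firm or $\mu_{J^*}=-\infty$. Hence iii) and iv) are equivalent. The remaining assertions follow from Lemma 2 and Theorem 2. □

A particular representation may of course have no gap when iii) fails. The theorem says that every sufficient condition expressed through $f$ and the sets $[g_i\le0]$ alone must imply iii).

**Remark 3.** The two cases of the theorem of Ernst and Volle correspond to $J=I$ and $J=\emptyset$.

In case a), the sets $\operatorname{dom}f^*$ and $-A^\sharp$ meet. Otherwise, separating them in $X$ as in Proposition 1 would give a direction of recession of the program. So $I$ is firm. As $f$ has no direction of recession in $L_I$, the function $x\mapsto\inf_{u\in L_I}f(x+u)$ is already lower semi-continuous [15, Theorem 9.2]. Hence $\mu_I=\inf_Af$.

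In case b), moving along the given direction shows, as in [11], that $\inf_Af=\inf_Xf=\mu_\emptyset$.

The next example lies between these two cases. It also shows that the criterion cannot be expressed through $f$ and $A$ alone.

**Example 3.** On $\mathbb R^n$, $n\ge2$, take
$$f(x)=x_1,\qquad A_1=\{x_1\ge0\},\qquad A_i=\{x_i\ge x_{i-1}^2\}\quad(2\le i\le n).$$
Up to scaling, the only direction of recession of the program is $e_n$. It is neither an ia-direction of $f$ nor an inner aperture direction of $A$, so the theorem of Ernst and Volle does not apply.

The elimination procedure deletes $A_n,\dots,A_2$ along $e_n,\dots,e_2$, and stops at $J^*=\{1\}$. Since $\pi_{\{1\}}=0=\pi_I$, every representation has zero gap. If the same feasible set is described by a single constraint, then there is no firm set, and every gap in $[0,+\infty]$ occurs.

We now let the objective function vary. A closed convex set is *continuous* in the sense of Gale and Klee [13] exactly when all its directions of recession are inner aperture directions (see [11, Section 2]). By [11, Theorem 7], these are the feasible sets for which the gap vanishes for all objectives and constraints in $\Gamma_0(X)$. Many more constraint systems are free of gaps when the objective is real-valued.

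Call $J\subset I$ *reachable* if it is obtained from $I$ by finitely many moves (possibly none) of the form $K\mapsto K[v]$, with $v\in A_K^\infty$. This notion involves only the family $\mathcal A$.

**Theorem 5.** *Let $\mathcal A$ be a finite family of closed convex sets with non-empty intersection. The following statements are equivalent:*

*i) the gap is zero for every real-valued convex objective and every representation of $\mathcal A$;*

*ii) the gap is zero for every linear objective and the representation $(w_i)$;*

*iii) $\operatorname{cl}(A_J+\mathbb Rv)=A_{J[v]}$ for every reachable $J$ and every $v\in A_J^\infty$.*

*Proof of Theorem 5.* The implication i) ⇒ ii) is immediate.

ii) ⇒ iii). Put $W_J=\sum_{i\in J}w_i$. Assume that the subfamily indexed by $J$ satisfies ii). Let $v\in A_J^\infty$ and $K=J[v]$. If $f$ is linear and $f(v)=0$, then (3) gives
$$\pi_J=d(f,W_J)=d(f,W_K)\le\pi_K\le\pi_J,$$
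so equality holds throughout. If $f$ is linear and $f(v)\ne0$, then $f$ is unbounded below on both $A_K$ and $A_J+\mathbb Rv$.

It follows that the subfamily indexed by $K$ satisfies ii), and that $A_K$ and $A_J+\mathbb Rv$ have the same support function. Induction on the number of moves gives iii).

iii) ⇒ i). Let $f$ be real-valued and convex, and consider a step $J\mapsto J[v]$ of the elimination procedure. The function $h=f_{L_J}$ is proper and $h\le f$, so $h$ is real-valued and continuous. By Lemma 2, $h\ge\pi_J$ on $A_J$. Since $v\in A_J^\infty$ and $h$ is non-increasing along $v$, the same bound holds on $A_J+\mathbb Rv$. It therefore holds on the closure $A_{J[v]}$. As $f\ge h$, we obtain $\pi_{J[v]}=\pi_J$.

The final set $J$ thus satisfies $\pi_J=\pi_I$. Either $J$ is firm, or $f_{L_J}$ takes the value $-\infty$, in which case $\pi_J=-\infty$ by Lemma 2. Theorem 4 applies in both cases. □

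Our last result gives a condition which can be checked on each constraint set separately. Say that a non-empty closed convex set $C$ is *continuous modulo lines* if every $v\in C^\infty\setminus\operatorname{lin}C$ is an inner aperture direction of $C$.

**Theorem 6.** *Let $\mathcal K$ be a class of non-empty closed convex subsets of $X$. The following statements are equivalent:*

*i) every member of $\mathcal K$ is continuous modulo lines;*

*ii) every convex program which satisfies* (Q), *and whose sets $[g_i\le0]$ all belong to $\mathcal K$, has zero gap.*

*Proof of Theorem 6.* i) ⇒ ii). Consider a step $J\mapsto J[v]$ of the elimination procedure, and let $h=f_{L_J}$. The vector $v$ is an inner aperture direction of each $A_i$ with $i\in J\setminus J[v]$. So, for $x\in A_{J[v]}$ and large $s$, we have $x+sv\in A_J$. Therefore
$$f(x)\ge h(x)\ge h(x+sv)\ge\mu_J=\pi_J.$$
Thus $\pi_{J[v]}=\pi_J$, and we conclude as in the proof of Theorem 5.

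ii) ⇒ i). Let $C\in\mathcal K$, and suppose that $v\in C^\infty\setminus\operatorname{lin}C$ is not an inner aperture direction. Some line of direction $v$ then misses $C$, so the convex set $C+\mathbb Rv$ differs from $X$. Hence a non-zero linear function $f$ is bounded below on it. In particular, $f(v)=0$ and $\inf_Cf$ is finite. By (3), $d(f,w_C)=\inf_Xf=-\infty$, which contradicts ii). □

**Remark 4.** Half-spaces, affine subspaces, continuous convex sets, and sums of a compact convex set and a subspace are all continuous modulo lines. So is every non-empty sub-level set of a convex polynomial $q$. Indeed, along a direction of recession $v$, the polynomial is affine with slope $q^\infty(v)$, and this slope is negative unless $v$ lies in the lineality space.

The absence of a gap for polynomial or analytic data is classical [16, 17]. Theorem 6 allows the above types of sets to be combined freely and described by arbitrary functions from $\Gamma_0(X)$, with any objective satisfying (Q).

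## 4. APPENDIX

*Proof of Lemma 1.* Let $\Delta=\operatorname{dom}f\cap\bigcap_i\operatorname{dom}g_i$. Outside $\Delta$, both the Lagrangian and $f+r\sum_ig_i^+$ equal $+\infty$. We may therefore assume that $\Delta\neq\emptyset$.

The minimax theorem [12, Theorem 2] allows a maximum over a compact convex set to be exchanged with an infimum over a convex set, for a real-valued function which is continuous and concave in the first variable and convex in the second. Hence, for $r>0$,
$$\max_{\lambda\in[0,r]^n}\ \inf_\Delta\Big(f+\sum_i\lambda_ig_i\Big)=\inf_\Delta\ \max_{\lambda\in[0,r]^n}\Big(f+\sum_i\lambda_ig_i\Big)=\inf_\Delta\Big(f+r\sum_ig_i^+\Big).$$
Take the supremum over $r$. □

*Proof of Lemma 2.* If $\pi_J=-\infty$, then $\mu_J=-\infty$. Assume that $\pi_J>-\infty$. Pick $a\in A\cap\operatorname{ri}(\operatorname{dom}f)$, and put $\psi(x)=\inf_{u\in L_J}f(x+u)$. Then
$$\operatorname{ri}(\operatorname{dom}\psi)=\operatorname{ri}(\operatorname{dom}f)+L_J.$$
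This set contains $a$, and $\psi(a)\ge\pi_J$ because $a+L_J\subset A_J$.

A convex function which is finite at a relative interior point of its domain is proper. Its envelope $h$ is then proper, its domain has the same relative interior, and
$$h(x)=\lim_{\lambda\uparrow1}\psi\big((1-\lambda)a+\lambda x\big)\qquad\forall x\in X;$$
see [15, Theorems 7.2, 7.4, 7.5 and Corollary 7.4.1].

Let $G$ be as in the statement. Since $G((1-\lambda)a+\lambda x)\le G(x)$, we get $\inf_X(\psi+G)\le\inf_X(h+G)$. The reverse inequality holds because $h\le\psi$. Finally, $G$ is constant along $L_J$, so $\inf_X(\psi+G)=\inf_X(f+G)$. The choice $G=\iota_{A_J}$ gives $\mu_J=\pi_J$. □

*Proof of Lemma 5.* Consider the closed convex subsets $E_1=C\times\mathbb R_+$ and $E_2=\operatorname{epi}g$ of $X\times\mathbb R_+$. Both contain the origin. Their closed convex hull $E$ is the epigraph of a non-negative function $\hat g\in\Gamma_0(X)$.

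We use [15, Theorem 9.8]. It applies when any two vectors $z_j\in E_j^\infty$ with $z_1+z_2=0$ satisfy $z_j\in\operatorname{lin}E_j$. It then states that every $e\in E$ has the form
$$e=e_1+e_2,\qquad e_j\in\lambda_jE_j,\quad\lambda_j\ge0,\quad\lambda_1+\lambda_2=1, \tag{7}$$
where a set multiplied by $0$ stands for its recession cone.

The hypothesis holds here. Indeed, two such vectors must be $z_1=(u,0)$ and $z_2=(-u,0)$, with $u\in C^\infty$ and $-u\in[g^\infty\le0]=C^\infty\cap V$. Then both $u$ and $-u$ belong to $C^\infty\cap V$, so $z_j\in\operatorname{lin}E_j$.

Let $e\in E\cap(V\times\mathbb R)$. In (7), $e_2$ lies in $V\times\mathbb R$, and hence so does $e_1$. Since $E_1\cap(V\times\mathbb R)\subset E_2$, and the recession cones satisfy the same inclusion, we have $e_1\in\lambda_1E_2$. Thus $e\in\lambda_1E_2+\lambda_2E_2=E_2$. This proves that $\hat g=g$ on $V$.

Let $e\in E\cap(X\times\{0\})$. Then both $e_1$ and $e_2$ have last coordinate zero. Since $E_2\cap(X\times\{0\})\subset E_1$, the same argument gives $e_2\in\lambda_2E_1$, and so $e\in E_1$. Hence the zero set of $\hat g$ is $C$. □
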